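# Time and step scales for the multiple birth-and-death dynamics in continuum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the multiple birth-and-death chain of Descombes, Minlos and Zhizhina for hard-core discs in a bounded planar domain. Their convergence theorem involves limits in the inverse temperature $\beta$, the time $t$ and the step $\delta$, and leaves open the relation between $t$ and $\beta$. For a smooth energy whose global minima are finitely many, interior and non-degenerate, we prove that the joint limit holds, uniformly in the initial distribution, if $t\ge e^{\beta(\Delta+\eta)}$ and $\delta\le e^{-\beta(\Delta+\theta+\eta)}$ for some $\eta>0$. Here $\Delta$ is an energy barrier and $\theta$ measures the interaction between simultaneous deaths. Both exponents are optimal over the class of models with given bounds on $\Delta$ and $\theta$. We also find all schedules $\beta_n=c\ln n$, $\delta_n=n^{-\kappa}$ that converge throughout this class. The step condition of the original theorem is in general not sufficient for a joint limit, whatever the running time.

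**Key-words:** birth-and-death dynamics, simulated annealing, discretization, relaxation time

## 1 Introduction

We consider the algorithm introduced by Descombes, Minlos and Zhizhina [1] for minimizing an energy $H$ over configurations of discs. It is a Markov chain with transition operator $P_{\beta,\delta}$. In one step, the discs die independently of each other and then a Poisson family of new discs is added. Since all death probabilities are computed from the same configuration, the chain does not preserve the Gibbs measure $\mu_\beta$.

Let $b$ be the largest increase of energy caused by adding one disc. The main theorem of [1] states that, under the relation
$$\delta e^{\beta b}<\mathrm{const},\tag{1}$$
every initial distribution $\nu$ with a bounded density satisfies
$$\lim_{\beta\to\infty,\ t\to\infty,\ \delta\to0}\langle F\rangle_{\nu P_{\beta,\delta}^{[t/\delta]}}=\langle F\rangle_{\mu_\infty},\tag{2}$$
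where $\mu_\infty$ is carried by global minima of $H$. The proof gives the iterated limit: first $\delta\to0$, then $t\to\infty$, then $\beta\to\infty$. A remark after the theorem asks for a relation $t=\psi(\beta)$ that would turn (2) into a single limit.

We answer this question in terms of the relaxation time $T_\beta$ of the continuous dynamics and two explicit constants $\Delta$ and $\theta$. They satisfy $T_\beta\le e^{\beta\Delta+o(\beta)}$ and $\theta\le\max(b,0)$. Our results are as follows.

1. For every continuous energy and every initial distribution, the chain is close to $\mu_\beta$ in total variation when $\beta$ is large, $t\gg\beta^2T_\beta$ and $\delta e^{\beta\theta}\ll(\beta^2T_\beta)^{-1}$. For such steps the condition on $t$ is necessary up to the factor $\beta^2$. If the minima are non-degenerate as in [1], then (2) holds as a joint limit.

2. The resulting exponents, $\Delta$ for the time and $\Delta+\theta$ for the step, are necessary and sufficient over the class of models with given bounds on $\Delta$ and $\theta$. In particular, there are pair energies for which (2) fails along $\delta=e^{-\beta b}$ for every choice of $\psi$.

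3. When the parameters vary during the run as $\beta_n=c\ln n$, $\delta_n=n^{-\kappa}$, the pairs $(c,\kappa)$ that give convergence throughout this class form an explicit triangle.

Annealing of point processes was studied in [3] for continuous-time birth-and-death processes and in [4] for Metropolis–Hastings chains. Both dynamics preserve the Gibbs measure, so no discretization error arises. For the multiple birth-and-death algorithm, Descombes and Zhizhina [2] gave a sufficient relation between the temperature and the step. Only the abstract of [2] was available to us, so we do not compare constants. By the second result above, however, no sufficient condition expressed through $\Delta$ and $\theta$, or through $\Delta$ and $b$, can have better exponents.

The constant $\Delta$ and the path argument bounding $T_\beta$ adapt ideas of Hajek [5] and Holley and Stroock [6]. For spin systems it is known that simultaneous updates can lead annealing to wrong states [7], and that a parallel chain with strong inertia approximates the Gibbs measure [8]. Our comparison chain is a two-block Gibbs sampler [9]. We also use the principle that the error of a perturbed chain is at most the error per step times the mixing time [10]. Here that principle cannot be applied directly, because the error per step need not be uniformly small in total variation.

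## 2 Description of the model

### 2.1 Configuration space

Let $V\subset\mathbb R^2$ be bounded and open, and let $\epsilon,z>0$. As in [1], $\Gamma_d(V)$ is the set of finite subsets of $V$ with mutual distances at least $\epsilon$. We write $X$ for its closure, taken for each number of points separately. The space $X$ is compact, it contains all subsets of its elements, and $|\gamma|\le N$ on $X$ for some $N$. Put $V(\gamma)=\{y\notin\gamma:\gamma\cup y\in X\}$.

A point $y\in V$ is *free* for $\gamma\in X$ if its distance from each point of $\gamma$ exceeds $\epsilon$. In that case $\gamma\cup y\in X$. Let $X^\circ$ be the set of configurations in $V$ with mutual distances greater than $\epsilon$. A small dilation shows that $X^\circ$ is dense in $X$.

The Lebesgue–Poisson measure $\lambda$ equals $dx_1\cdots dx_n/n!$ on $n$-point configurations in $V$, and it is carried by $X^\circ$. We denote by $B(\lambda)$ the set of probability measures with a bounded density with respect to $\lambda$. For probability measures, $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

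### 2.2 Energy function

Throughout, $H$ is a continuous function on $X$, and
$$\mu_\beta(d\gamma)=Z_\beta^{-1}z^{|\gamma|}e^{-\beta H(\gamma)}\lambda(d\gamma).$$
The letter $C$ denotes positive constants that depend only on the model $(V,\epsilon,z,H)$ and on the schedule, when one is fixed. They may change from line to line.

We call $H$ *regular* if it is smooth and has finitely many global minima, all in $X^\circ$ and all with positive definite Hessian. By [1, Theorem 1], $\mu_\beta$ then converges weakly to a measure $\mu_\infty$ carried by the global minima with the least number of discs.

For $x\in\gamma$ put
$$E_x(\gamma)=H(\gamma)-H(\gamma\setminus x),\qquad a_x(\gamma)=e^{\beta E_x(\gamma)},\qquad b=\sup_{\gamma,\,x\in\gamma}E_x(\gamma).$$
For $S\subset\gamma$ with $|S|\ge2$ put
$$\Psi_1(\gamma,S)=\sum_{x\in S}E_x(\gamma)-\max_{x\in S}E_x(\gamma),\qquad
\Psi_2(\gamma,S)=\sum_{x\in S}E_x(\gamma)-\big(H(\gamma)-H(\gamma\setminus S)\big).$$
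We define $\theta$ as the smallest non-negative number such that
$$\min\{\Psi_1(\gamma,S),\Psi_2(\gamma,S)\}\le(|S|-1)\,\theta\quad\text{for all such }\gamma,S.\tag{3}$$
Since $\Psi_1\le(|S|-1)b$, we have $\theta\le\max(b,0)$.

A *path* is a sequence $\gamma_0,\dots,\gamma_l$ in $X$ in which each step deletes a point or inserts a free point. Its *height* is the largest of the numbers $H(\gamma_0)$ and $H(\gamma_{i-1}\cap\gamma_i)$, $1\le i\le l$. For $\gamma\in X$ and $\gamma^*\in X^\circ$, let $h(\gamma,\gamma^*)$ be the infimum of the heights of those paths from $\gamma$ to $\gamma^*$ in which every point of $\gamma$ is deleted at some step. The energy barrier is
$$\Delta=\inf_{\gamma^*\in X^\circ}\ \sup_{\gamma\in X}\big(h(\gamma,\gamma^*)-H(\gamma)\big).\tag{4}$$
Taking $\gamma^*=\emptyset$ shows that $0\le\Delta\le\operatorname{osc}H:=\max H-\min H$.

## 3 Relaxation of the continuous-time dynamics

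The continuous dynamics of [1] has generator
$$(L_\beta f)(\gamma)=\sum_{x\in\gamma}a_x(\gamma)\big(f(\gamma\setminus x)-f(\gamma)\big)+z\int_{V(\gamma)}\big(f(\gamma\cup y)-f(\gamma)\big)\,dy,$$
where $dy$ is Lebesgue measure on $V$. It is reversible with respect to $\mu_\beta$. Let $T_\beta$ be the smallest number $T\ge1$ such that, for all bounded $f$,
$$\operatorname{Var}_{\mu_\beta}f\le T\,z\iint_{V(\gamma)}\big(f(\gamma\cup y)-f(\gamma)\big)^2dy\,\mu_\beta(d\gamma).\tag{5}$$
Thus $T_\beta$ is the larger of $1$ and the inverse spectral gap of $L_\beta$. Comparing the weights on both sides of (5) gives
$$T_{\beta'}\le CT_\beta\qquad\text{for }|\beta'-\beta|\le1.\tag{6}$$

**Theorem 1.** *For every $\eta>0$ there is a constant $C_\eta$ such that $T_\beta\le C_\eta e^{\beta(\Delta+\eta)}$ for all $\beta\ge0$.*

The proof is in Appendix A.

## 4 Approximation process

One step of the chain $P_{\beta,\delta}$, defined in [1, (18)], has two parts. First, each $x\in\gamma$ dies independently with probability $\delta a_x/(1+\delta a_x)$. The set of dying points is therefore $S$ with probability
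$$d(\gamma,S)=\frac1{W(\gamma)}\prod_{x\in S}\delta a_x(\gamma),\qquad W(\gamma)=\prod_{x\in\gamma}\big(1+\delta a_x(\gamma)\big).\tag{7}$$
Second, the survivors $\xi=\gamma\setminus S$ are joined by a configuration $\zeta$ with distribution
$$\Xi(\xi)^{-1}(z\delta)^{|\zeta|}\,\mathbf 1\{\xi\cap\zeta=\emptyset,\ \xi\cup\zeta\in X\}\,\lambda(d\zeta),\tag{8}$$
where $\Xi(\xi)$ is the normalizing factor.

The next theorem allows the parameters to vary from step to step.

**Theorem 2.** *There is a constant $C_0$ with the following property. Let $(\beta_i,\delta_i)$, $1\le i\le n$, be positive parameters. Put $(\beta,\delta)=(\beta_n,\delta_n)$ and*
$$\rho=\sum_{i<n}\Big(|\beta_{i+1}-\beta_i|+\big|\ln(\delta_{i+1}/\delta_i)\big|\Big).$$
*If $\beta\ge2$ and $n\delta\ge C_0\beta^2T_\beta$, then every probability measure $\nu$ on $X$ satisfies*
$$\|\nu P_{\beta_1,\delta_1}\cdots P_{\beta_n,\delta_n}-\mu_\beta\|\le C_0\big(\beta^2T_\beta\,\delta e^{\beta\theta}+\rho+e^{-\beta}\big).\tag{9}$$

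The proof is in Appendix B. A time of order $T_\beta$ is needed for every energy:

**Theorem 3.** *If $T_\beta\,\delta e^{\beta\theta}\le1$, then for all $n\ge1$*
$$\sup_{\nu\in B(\lambda)}\|\nu P_{\beta,\delta}^n-\mu_\beta\|\ge\frac12-C\,\frac{1+n\delta}{T_\beta}.$$

The proof is in Appendix C. The next theorem shows what can happen when the step is larger.

**Theorem 4.** *Let $\Delta_1,\theta_1>0$ and $0<\eta<\theta_1$. There is a model with a regular pair energy and a unique global minimum such that $\Delta\le\Delta_1+\eta$ and $\theta\le b\le\theta_1+\eta$. For this model there are an open neighborhood $G$ of the minimum and a measure $\nu\in B(\lambda)$ with the following properties.*

*1) For all $\beta\ge0$, $\delta\in(0,1]$ and $n\ge0$,*
$$\nu P^n_{\beta,\delta}(G)\le\min\Big\{n\delta e^{-\beta\Delta_1},\ \frac{Ce^{-\beta\Delta_1}}{\min(1,\delta e^{\beta\theta_1})}\Big\}.\tag{10}$$

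*2) Let $\beta_n=c\ln n$ and $\delta_n=n^{-\kappa}$ with $c>0$, $\kappa\ge0$. If $\kappa>1-c\Delta_1$ or $\kappa<c(\Delta_1+\theta_1)$, then $\nu P_{\beta_1,\delta_1}\cdots P_{\beta_n,\delta_n}(G)$ does not tend to $1$.*

The proof is in Appendix D.

For $\Delta_0,\theta_0>0$, let $\mathcal H(\Delta_0,\theta_0)$ be the class of all models with a regular energy, $\Delta<\Delta_0$ and $\theta<\theta_0$.

**Main theorem.** *1) Let $H$ be regular and $F$ continuous on $X$. Then (2) holds, uniformly over all probability measures $\nu$ on $X$, along any family of parameters such that*
$$\beta\to\infty,\qquad\frac t{\beta^2T_\beta}\to\infty,\qquad\beta^2T_\beta\,\delta e^{\beta\theta}\to0.\tag{11}$$
*In particular, it holds as $\beta\to\infty$ if, for some $\eta>0$,*
$$t\ge e^{\beta(\Delta+\eta)},\qquad\delta\le e^{-\beta(\Delta+\theta+\eta)}.\tag{12}$$

*2) Let $t(\beta)\ge1$ and $\delta(\beta)\in(0,1]$ be arbitrary functions. The limit (2) holds along them for every model in $\mathcal H(\Delta_0,\theta_0)$, every $\nu\in B(\lambda)$ and every continuous $F$ if and only if*
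$$\liminf_{\beta\to\infty}\frac{\ln t(\beta)}\beta\ge\Delta_0\qquad\text{and}\qquad\liminf_{\beta\to\infty}\frac{\ln(1/\delta(\beta))}\beta\ge\Delta_0+\theta_0.\tag{13}$$

*3) Let $\beta_n=c\ln n$ and $\delta_n=n^{-\kappa}$ with $c>0$, $\kappa\ge0$. The measures $\nu P_{\beta_1,\delta_1}\cdots P_{\beta_n,\delta_n}$ converge weakly to $\mu_\infty$ for every model in $\mathcal H(\Delta_0,\theta_0)$ and every $\nu\in B(\lambda)$ if and only if*
$$c(\Delta_0+\theta_0)\le\kappa\le1-c\Delta_0.\tag{14}$$

*Under (13) or (14), the convergence for each model is uniform over all initial distributions. Parts 2) and 3) remain true if the condition $\theta<\theta_0$ defining the class is replaced by $b<\theta_0$.*

**Proof.** For any probability measure $\nu'$,
$$|\langle F\rangle_{\nu'}-\langle F\rangle_{\mu_\infty}|\le2\sup|F|\,\|\nu'-\mu_\beta\|+|\langle F\rangle_{\mu_\beta}-\langle F\rangle_{\mu_\infty}|.$$
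The last term tends to zero because $H$ is regular. Under (11), Theorem 2 with $\rho=0$ shows that the first term tends to zero for $\nu'=\nu P_{\beta,\delta}^{[t/\delta]}$, uniformly in $\nu$. By Theorem 1, (12) implies (11). This proves 1).

For a model in the class, (13) implies (12) for some $\eta>0$ and all large $\beta$. Conversely, suppose that one of the inequalities (13) fails. Choose positive $\Delta_1<\Delta_0$ and $\theta_1<\theta_0$ so that it still fails with $\Delta_1,\theta_1$ in place of $\Delta_0,\theta_0$. For small $\eta$ the model of Theorem 4 belongs to the class. By (10), the probability of $G$ tends to zero along a sequence $\beta\to\infty$. Since $G$ is open and $\mu_\infty(G)=1$, weak convergence fails. This proves 2).

Assume (14), and consider the last $j_n=\lceil C_0\beta_n^2T_{\beta_n}/\delta_n\rceil$ steps up to time $n$. By Theorem 1, $j_n\le n^{\kappa+c\Delta+o(1)}=o(n)$. For these steps,
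$$\rho\le Cj_n/n\to0,\qquad\beta_n^2T_{\beta_n}\delta_ne^{\beta_n\theta}\le n^{c(\Delta+\theta)-\kappa+o(1)}\to0.$$
Theorem 2, applied to the distribution at time $n-j_n$, gives convergence. If (14) fails, choose $\Delta_1,\theta_1,\eta$ as before and use part 2) of Theorem 4. This proves 3).

Finally, $b<\theta_0$ implies $\theta<\theta_0$, and the counterexamples satisfy $b<\theta_0$. This gives the last assertion. $\square$

**Remark 1.** Take $\eta<\Delta_1$ in Theorem 4 and put $\delta=e^{-\beta b}$. Relation (1) holds, but the last expression in (10) tends to zero and does not depend on $n$. Hence no relation $t=\psi(\beta)$ yields (2). Since $\Delta_1$ is arbitrary, replacing $b$ in (1) by a fixed multiple of $b$ does not help.

**Remark 2.** The iterated limit of [1] follows from (9). We take $F$ continuous because the convergence $\mu_\beta\to\mu_\infty$ is only weak when the empty configuration is not a global minimum.

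**Remark 3.** The fastest cooling allowed by (14) is $c=1/(2\Delta_0+\theta_0)$. It forces $\kappa=(\Delta_0+\theta_0)/(2\Delta_0+\theta_0)$.

## 5 Application to pair energies

In object detection the energy has the form
$$H(\gamma)=\sum_{x\in\gamma}H_1(x)+\sum_{\{x,y\}\subset\gamma}H_2(x,y),$$
where $H_1$ comes from the image and $H_2$ from the prior. We assume that both are continuous, so data given on pixels must be interpolated. The sum $\sum_{x\in S}E_x(\gamma)$ counts each pair inside $S$ twice, while $H(\gamma)-H(\gamma\setminus S)$ counts it once. Therefore
$$\Psi_2(\gamma,S)=\sum_{\{x,y\}\subset S}H_2(x,y).$$
Thus $\theta$, unlike $b$, has a bound that does not depend on the image. If $H_2\le0$, then $\theta=0$.

The overlap penalty of [1] satisfies $0\le H_2\le1$. Let
$$I=\max_{\gamma,\,x\in\gamma}\ \sum_{y\in\gamma\setminus x}H_2(x,y).$$
In the identity $2\Psi_2=\sum_{x\in S}\sum_{y\in S\setminus x}H_2(x,y)$, bound one inner sum by $|S|-1$ and the others by $I$. This gives
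$$\theta\le\frac{I+1}2,\qquad\text{whereas}\qquad b\ge I+\min H_1.$$
If $I>1+2\Delta-2\min H_1$, then $\Delta+\theta<b$. In that case (12) permits steps exponentially larger than those allowed by (1).

## 6 Conclusion

We have replaced the three successive limits of [1] by a single limit with explicit time and step scales. For each continuous energy and sufficiently small steps, the time needed to approach $\mu_\beta$ from the worst initial distribution is determined up to a factor of order $\beta^2$. The step exponent $\Delta+\theta$ is optimal over the classes $\mathcal H(\Delta_0,\theta_0)$.

A particular energy may tolerate larger steps, and we do not determine its individual threshold. Our results concern the continuum chain of the main theorem of [1]. The pixel version with ordered deaths, used for the experiments of [1], would need a separate analysis.

## Appendix A. Proof of Theorem 1

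Choose $\gamma^*\in X^\circ$ for which the supremum in (4) is less than $\Delta+\eta$. For each $\gamma\in X$, fix a path to $\gamma^*$ that deletes all points of $\gamma$ and has height less than $H(\gamma)+\Delta+\eta$. Give a label to each initial point and a new label to each insertion.

There is $r_\gamma\in(0,\epsilon/2)$ with the following property. Move each labelled point by less than $r_\gamma$, keeping the initial configuration $\gamma'$ in $X$. Then all insertions remain free, and the energy at each stage changes by less than $\eta$. The perturbed path $\gamma'=\gamma_0',\dots,\gamma_l'$ therefore satisfies
$$H(\gamma'_{i-1}\cap\gamma'_i)\le H(\gamma')+\Delta+3\eta.\tag{15}$$
The possible $\gamma'$ form an open neighborhood of $\gamma$ in $X$. Choose a finite cover of $X$ by such neighborhoods, and let $r$ be the least of their radii.

Fix one member $O$ of the cover and let $\gamma'\in O$. Displace the inserted points independently and uniformly in discs of radius $r$, and write $\mathbb E$ for the average over these displacements. All initial labels are deleted along the path. Hence $\gamma'_l$ is obtained from $\gamma^*$ by independent uniform displacements, and $\bar f=\mathbb Ef(\gamma_l')$ depends neither on $\gamma'$ nor on $O$. By the Cauchy–Schwarz inequality and (15),
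$$e^{-\beta H(\gamma')}\big(f(\gamma')-\bar f\big)^2\le l\,e^{\beta(\Delta+3\eta)}\sum_{i=1}^l\mathbb E\Big[e^{-\beta H(\gamma'_{i-1}\cap\gamma'_i)}\big(f(\gamma'_i)-f(\gamma'_{i-1})\big)^2\Big].$$

Integrate over $\gamma'\in O$ with respect to $\lambda$. The positions of all labels then have a bounded joint density with respect to Lebesgue measure on a power of $V$, and the bound does not depend on $\beta$. In the $i$-th term, integrate out the labels absent from $\gamma'_{i-1}\cup\gamma'_i$. That term is then at most
$$C_\eta\iint_{V(\xi)}e^{-\beta H(\xi)}\big(f(\xi\cup y)-f(\xi)\big)^2dy\,\lambda(d\xi).$$
The factors $z^{|\gamma|}$ are bounded above and below. Summing over $i$ and over the cover gives (5) with $T=C_\eta e^{\beta(\Delta+3\eta)}$. Since $\eta$ is arbitrary, the theorem follows. $\square$

## Appendix B. Proof of Theorem 2

### B.1 Reference measures with atoms

To start the chain at an arbitrary $\gamma_0\in X$, we give this configuration a positive mass. Let $\sigma$ be Lebesgue measure on $V$ plus an atom of mass $s\in[0,1]$ at each point of $\gamma_0$. On $n$-point configurations, define $\lambda_\sigma$ by $\sigma^{\otimes n}/n!$, restricted to tuples of distinct points forming an element of $X$. Then $\lambda_\sigma(X)\le e^{|V|+N}$, and for $\Phi\ge0$
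$$\int\sum_{S\subset\gamma}\Phi(\gamma\setminus S,S)\,\lambda_\sigma(d\gamma)=\iint\Phi(\xi,S)\,\mathbf 1\{\xi\cap S=\emptyset,\ \xi\cup S\in X\}\,\lambda_\sigma(d\xi)\lambda_\sigma(dS).\tag{16}$$

Put $m(d\gamma)=z^{|\gamma|}e^{-\beta H(\gamma)}\lambda_\sigma(d\gamma)$. The case $|S|=1$ of (16) gives
$$\int\sum_{x\in\gamma}a_x(\gamma)\Phi(\gamma\setminus x,x)\,m(d\gamma)=z\iint_{V(\xi)}\Phi(\xi,y)\,\sigma(dy)\,m(d\xi).\tag{17}$$
We write $\mathcal E(f)$ for the common value of the two sides when $\Phi(\xi,y)=(f(\xi\cup y)-f(\xi))^2$. No constant below depends on $\gamma_0$ or $s$.

**Lemma 1.** *If $s\le(4zNT_\beta)^{-1}$, then $\inf_{\alpha\in\mathbb R}\int(f-\alpha)^2dm\le4T_\beta\,\mathcal E(f)$ for all bounded $f$.*

**Proof.** For $Y\subset\gamma_0$ let $X_Y=\{\gamma:\gamma\cap\gamma_0=Y\}$. On $X_\emptyset$ the measure $m$ is proportional to $\mu_\beta$. Subtract from $f$ its mean on $X_\emptyset$. We claim that for every $Y$
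$$\int_{X_Y}f^2dm\le T_\beta\int_{X_Y}\Big[\sum_{x\in\gamma\setminus Y}a_x\big(f(\gamma)-f(\gamma\setminus x)\big)^2+\sum_{x\in Y}a_xf(\gamma)^2\Big]m(d\gamma).\tag{18}$$
For $Y=\emptyset$ this is (5).

Let $Y=\{x_1,\dots,x_k\}$ with $k\ge1$. Since $X^\circ$ is dense, there are discs $U_1,\dots,U_k\subset V$ that shrink to $x_1,\dots,x_k$, with diameters less than $\epsilon$ and mutual distances greater than $\epsilon$. Put $\psi(\zeta)=f(Y\cup\zeta)$ if all points of $\zeta$ are free for $Y$, and $\psi(\zeta)=0$ otherwise. Define $f_U(\gamma)=\psi(\gamma\setminus\bigcup_iU_i)$ if $\gamma$ has a point in every $U_i$, and $f_U(\gamma)=0$ otherwise. By the hard core condition, each $U_i$ contains at most one point.

Apply (5) to $f_U$, writing its right side as a sum over deaths by (17) with $s=0$. Deleting the point in $U_i$ changes the value of $f_U$ to zero. Divide by $\prod_i|U_i|$ and let the discs shrink. The squared mean of $f_U$ is $O(\prod_i|U_i|^2)$, so it disappears in the limit. For $\lambda$-almost every $\zeta$, no point of $\zeta$ is at distance exactly $\epsilon$ from a point of $Y$. By continuity of $H$ and dominated convergence, the remaining terms tend to the two sides of (18), up to a common factor. This proves the claim.

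In the last sum of (18), use $f(\gamma)^2\le2(f(\gamma)-f(\gamma\setminus x))^2+2f(\gamma\setminus x)^2$. Summing over $Y$ and applying (17), we obtain
$$\int f^2dm\le2T_\beta\,\mathcal E(f)+2T_\beta zNs\int f^2dm.$$
The last coefficient is at most $1/2$. $\square$

### B.2 The chain with single births and deaths

Let $\delta\le1$. Put $u(\gamma)=1+\delta\sum_{x\in\gamma}a_x(\gamma)$ and $v(\xi)=1+z\delta\,\sigma(V(\xi))$. Define Markov operators
$$Df(\gamma)=\frac{f(\gamma)+\delta\sum_{x\in\gamma}a_xf(\gamma\setminus x)}{u(\gamma)},\qquad Bf(\xi)=\frac{f(\xi)+z\delta\int_{V(\xi)}f(\xi\cup y)\,\sigma(dy)}{v(\xi)},\qquad R=DB.$$
The operator $D$ is the death step conditioned on at most one death. The operator $B$ is the birth step, with $\lambda_\sigma$ in place of $\lambda$, conditioned on at most one birth. By (17),
$$\int f\,(Dg)\,u\,dm=\int(Bf)\,g\,v\,dm.\tag{19}$$
Hence $B$ maps the measure $vm$ to $um$. Moreover, $R$ is self-adjoint and non-negative definite in $L^2(um)$. Its Dirichlet form is
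$$\begin{aligned}\mathcal D(f)&=\int f^2u\,dm-\int(Bf)^2v\,dm\\&=\int\Big[\big(f(\xi)-Bf(\xi)\big)^2+z\delta\int_{V(\xi)}\big(f(\xi\cup y)-Bf(\xi)\big)^2\sigma(dy)\Big]m(d\xi).\end{aligned}\tag{20}$$

**Lemma 2.** *We have $\mathcal D\le\delta\mathcal E$. Under the assumption of Lemma 1, the spectral gap of $R$ is at least $\delta/(CT_\beta)$.*

**Proof.** The bracket in (20) can only increase if the mean $Bf(\xi)$ is replaced by $f(\xi)$. This gives $\mathcal D\le\delta\mathcal E$.

Inserting $Bf(\xi)$ between $f(\xi\cup y)$ and $f(\xi)$ gives $\mathcal E\le C\mathcal D/\delta$. Since $v\le C$ and $\int(f-Bf)^2dm\le\mathcal D(f)$, we also have
$$\int(f-\alpha)^2u\,dm=\mathcal D(f)+\int(Bf-\alpha)^2v\,dm\le C\mathcal D(f)+C\int(f-\alpha)^2dm.$$
By Lemma 1, the infimum over $\alpha$ is at most $CT_\beta\mathcal D(f)/\delta$. $\square$

### B.3 Simultaneous deaths

Put $q=\delta e^{\beta\theta}$ and assume $q\le1$. We say that $S\subset\gamma$ with $|S|\ge2$ is of the *first kind* if $\Psi_1(\gamma,S)\le(|S|-1)\theta$. Otherwise $S$ is of the *second kind*, and then $\Psi_2(\gamma,S)\le(|S|-1)\theta$ by (3).

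**Lemma 3.** *If $S$ is of the first kind and $x$ maximizes $E_x(\gamma)$ over $S$, then*
$$d(\gamma,S)\le q\,d(\gamma,\{x\}).\tag{21}$$
*For every $g\ge0$,*
$$\int\sum_{S\text{ of second kind}}d(\gamma,S)\,g(\gamma\setminus S)\,u(\gamma)\,m(d\gamma)\le C\delta q\int g\,dm.\tag{22}$$

**Proof.** In the first case, (7) gives
$$d(\gamma,S)/d(\gamma,\{x\})=\delta^{|S|-1}e^{\beta\Psi_1}\le q^{|S|-1}\le q.$$
For $S$ of the second kind, the inequality $u\le W$ gives
$$u(\gamma)\,d(\gamma,S)\,e^{-\beta H(\gamma)}\le\delta^{|S|}e^{\beta\Psi_2}e^{-\beta H(\gamma\setminus S)}\le\delta q\,e^{-\beta H(\gamma\setminus S)}.$$
Now (22) follows from (16). $\square$

Deaths of the first kind are therefore rare from every initial configuration. Deaths of the second kind are rare in equilibrium, but they may be likely at the beginning of a run. We control them in an $L^p$ norm with $p=\beta$.

### B.4 End of the proof

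Write $T=T_\beta$ and $\chi=\beta^2Tq+e^{-\beta}$. We may assume that $\chi+\rho$ is below a small constant depending on the model, since otherwise (9) is trivial for large $C_0$. Then $\delta_i$ is comparable with $\delta$, we have $\delta_ie^{\beta_i\theta}\le Cq\le1$, and $T_{\beta_i}\le CT$ by (6).

Let $l=\lceil C_1\beta T/\delta\rceil$ and $K=\lceil C_2\beta\rceil$, with $C_1$ and $C_2$ chosen below. Then $2Kl\delta\le C\beta^2T$. By the Markov property we can discard initial steps. It is thus enough to treat $n=2Kl$ and a chain started at a single configuration $\gamma_0$.

*Adding atoms.* Take $s=e^{-C_3\beta}$. By Theorem 1 we can fix $C_3$ so that Lemma 1 applies at every $\beta_i$ and
$$s\big(\beta^2T+e^{\beta\operatorname{osc}H}\big)\le Ce^{-\beta}.$$
Modify the chain by using $\lambda_\sigma$ in (8). By (16), and because $X$ contains all subsets of its elements, the expected number of births in a set $A$ at step $i$ is at most $z\delta_i\sigma(A)$. Conditioned on no birth at an atom, the modified birth step is the original one. The two chains can therefore be coupled so that they differ with probability at most $Cn\delta s\le Ce^{-\beta}$. From now on we work with the modified chain.

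Let $R_i$ be the operator $R$ for the parameters $(\beta_i,\delta_i)$, and let $\pi_i$ be the corresponding measure $um$, normalized to mass one. Put $\pi=\pi_n$. By (17), $\int(u-1)\,dm\le C\delta\,m(X)$. By (16), the configurations containing an atom have $m$-mass at most $zNse^{\beta\operatorname{osc}H}m(X)$. These bounds, together with $m(\{\gamma_0\})\ge C^{-1}s^Ne^{-\beta H(\gamma_0)}$, give
$$\|\pi-\mu_\beta\|\le C\chi,\qquad\pi(\{\gamma_0\})\ge e^{-C\beta}.\tag{23}$$

*Exceptional steps.* Call a step *exceptional* if it has at least two births or if its set of deaths is of the first kind. At each step, two or more births occur with probability at most $C\delta^2$. By (21), the probability of a death set of the first kind is at most $Cq$ times the expected number of deaths in that step.

The total number of deaths is at most $N$ plus the total number of births, so its expectation is at most $N+Cn\delta$. Since $\delta\le q$,
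$$\mathbb P(\text{some step is exceptional})\le Cq(1+n\delta)\le C\chi.\tag{24}$$

The kernel of a non-exceptional step is at most $R_i+M_i$. Here $M_i$ is the sub-Markov kernel that removes a set $S$ of the second kind with probability $d(\gamma,S)$ and then applies $B$. By (22) and (19),
$$\pi_iM_i\le C\delta q\,\pi_i.\tag{25}$$

*Norm estimates.* For a signed measure $\nu\ll\lambda_\sigma$, let $\|\nu\|_{p,i}$ be the $L^p(\pi_i)$ norm of $d\nu/d\pi_i$, and put $\|\nu\|_p=\|\nu\|_{p,n}$. The logarithm of $ue^{-\beta H}$ has bounded derivatives with respect to $\beta$ and $\ln\delta$. Hence
$$\sum_{i<n}\ \sup\Big|\ln\frac{d\pi_{i+1}}{d\pi_i}\Big|\le C\rho.\tag{26}$$
In a product of consecutive kernels, each factor can thus be estimated in its own norm, at the total cost of a factor $e^{C\rho}\le C$.

Each $R_i$ is a contraction for $\|\cdot\|_{p,i}$. The map $\nu\mapsto\nu M_i$ has norm at most $1$ for $p=1$, and at most $C\delta q$ for $p=\infty$ by (25). By the Riesz–Thorin theorem, its norm for $p=\beta$ is at most
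$$\omega=(C\delta q)^{1-1/\beta}\le C\delta\,q^{1-2/\beta},$$
where we used $\delta^{-1/\beta}=e^\theta q^{-1/\beta}$. Put $\bar q=\chi/(\beta^2T)$. Then $\bar q\ge q$, and $\bar q\ge e^{-C\beta}$ by Theorem 1. Therefore $q^{1-2/\beta}\le\bar q^{\,1-2/\beta}\le C\bar q$, and
$$n\omega\le C\chi.\tag{27}$$

Consider $j$ consecutive steps. Let $\mathbf R$ be the product of their kernels $R_i$, and $\mathbf Q$ the product of their kernels $R_i+M_i$. We use three estimates.

- Expanding the product shows that $\mathbf Q-\mathbf R$ has norm at most $C((1+\omega)^n-1)\le Cn\omega$ for $\|\cdot\|_\beta$.
- By Lemma 2, the map $\nu\mapsto(\nu-\nu(X)\pi)\mathbf R$ has norm at most $Ce^{-j\delta/(CT)}$ for $p=2$. Its norm for $p=\infty$ is at most $C$. By interpolation, its norm for $p=\beta$ is at most $Ce^{-j\delta/(C\beta T)}$.
- By (26) and $\pi_iR_i=\pi_i$, the density of $\pi\mathbf R$ with respect to $\pi$ lies between $e^{-C\rho}$ and $e^{C\rho}$.

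Together they give, for every sub-probability measure $\nu\ll\lambda_\sigma$,
$$\|\nu\mathbf Q-\nu(X)\pi\|_\beta\le C\rho+C\big(e^{-j\delta/(C\beta T)}+n\omega\big)\|\nu\|_\beta.\tag{28}$$
The constants in (28) do not depend on $C_1$ and $C_2$.

*Iteration.* Let $\nu_j$ be the distribution at time $j$, restricted to the event that no step so far is exceptional. Choose $C_1$ so that $Ce^{-l\delta/(C\beta T)}\le1/4$ in (28). By (23), we can then choose $C_2$ so that
$$2^{-K}\|\nu_0\|_\beta\le1,\qquad e^{-Kl\delta/(C\beta T)}\le e^{-\beta}.$$
By (27) and the smallness of $\chi$, we also have $Cn\omega\le1/4$.

Over any stretch of steps the restricted distribution is dominated by its image under $\mathbf Q$. Hence (28) gives
$$\|\nu_{(k+1)l}\|_\beta\le C+\tfrac12\|\nu_{kl}\|_\beta,$$
and so $\|\nu_{Kl}\|_\beta\le C$. Apply (28) once more, to the last $Kl$ steps. For every Borel set $A$ we get
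$$\nu_n(A)\le\pi(A)+C(\rho+\chi).$$
By (24), the unrestricted distribution at time $n$ satisfies the same inequality. It is therefore within $C(\rho+\chi)$ of $\pi$ in total variation. Together with (23) and the coupling, this proves (9). $\square$

## Appendix C. Proof of Theorem 3

We use the notation of Appendix B with $s=0$. By assumption, $\delta\le q\le1/T$. We may suppose $T>1$, since otherwise the claim is trivial. Let $\varphi=1-u/W$ be the probability of at least two deaths.

**Lemma 4.** *For all bounded $f$,*
$$\int\varphi f^2u\,dm\le C\delta\Big(q\int f^2dm+\mathcal E(f)\Big).$$

**Proof.** We have $\varphi(\gamma)=\sum_{|S|\ge2}d(\gamma,S)$. By (21) and (17), the sets of the first kind contribute at most
$$C\delta q\int\sum_{x\in\gamma}a_xf(\gamma)^2\,m(d\gamma)\le C\delta q\Big(\mathcal E(f)+\int f^2dm\Big).$$

Let $S=\{x_1,\dots,x_k\}$ be of the second kind, ordered so that $E_j=E_{x_j}(\gamma)$ is non-increasing. Put $\xi_j=\gamma\setminus\{x_1,\dots,x_j\}$. The mean of $E_2,\dots,E_k$ exceeds $\theta$. Hence so does the mean of $E_2,\dots,E_j$ for each $j\ge2$, and $\{x_1,\dots,x_j\}$ is also of the second kind. Therefore
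$$E_1+\dots+E_j-H(\gamma)+H(\xi_j)\le(j-1)\theta<E_2+\dots+E_j.$$
This shows that $H(\xi_j)\le H(\xi_1)$ for $1\le j\le k$.

We also have $u\le N(1+\delta a_{x_1})\prod_{x\in\gamma\setminus S}(1+\delta a_x)$. By (7), this gives $u\,d(\gamma,S)\le N\delta a_{x_1}$. Consequently,
$$u(\gamma)\,d(\gamma,S)\,e^{-\beta H(\gamma)}\le N\delta\,e^{-\beta H(\xi_j)},\qquad1\le j\le k.\tag{29}$$
Now write
$$f(\gamma)^2\le2f(\gamma\setminus S)^2+2N\sum_{j=1}^k\big(f(\xi_j\cup x_j)-f(\xi_j)\big)^2.$$
By (22), the first term contributes at most $C\delta q\int f^2dm$. By (29), the second contributes at most
$$C\delta\int\sum_{\xi\subset\gamma}\ \sum_{y\in\gamma\setminus\xi}e^{-\beta H(\xi)}\big(f(\xi\cup y)-f(\xi)\big)^2\lambda(d\gamma).$$
Two applications of (16) bound this by $C\delta\,\mathcal E(f)$. $\square$

By the definition of $T$, there is a bounded $g$, not almost surely constant, with $\mathcal E(g)\le(2/T)\inf_\alpha\int(g-\alpha)^2dm$. Subtract a $\mu_\beta$-median from $g$. Since $\mathcal E(g^+)+\mathcal E(g^-)\le\mathcal E(g)$, one of $g^+,g^-$ is a non-zero function $f$ such that
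$$\mathcal E(f)\le\frac2T\int f^2dm,\qquad\mu_\beta(A)\le\frac12\quad\text{for }A=\{f>0\}.$$
Normalize $f$ by $\int f^2u\,dm=1$. Lemmas 2 and 4 give
$$\mathcal D(f)+\int\varphi f^2u\,dm\le C\delta/T.\tag{30}$$

Let $P^0\le P_{\beta,\delta}$ be the kernel of steps with at most one death and at most one birth. Explicitly, $P^0g=(u/W)\,D\big((v/\Xi)Bg\big)$. By (19),
$$\int g_1\,(P^0g_2)\,W\,dm=\int\frac v\Xi\,(Bg_1)(Bg_2)\,v\,dm,$$
so $P^0$ is self-adjoint in $L^2(Wm)$. Also $v/\Xi\ge1-C\delta^2$.

Put $\tilde f=(1-\varphi)f$. Then $\int\tilde f^2W\,dm=\int(1-\varphi)f^2u\,dm\le1$. By (20), $\mathcal D(\varphi f)\le\int\varphi f^2u\,dm$. Hence
$$\int(B\tilde f)^2v\,dm=\int\tilde f^2u\,dm-\mathcal D(\tilde f)\ge1-2\mathcal D(f)-4\int\varphi f^2u\,dm.$$
With (30) and $\delta\le1/T$, this yields $\int\tilde f\,(P^0\tilde f)\,W\,dm\ge1-C\delta/T$.

Since $\tilde f$ vanishes outside $A$, the self-adjoint operator $P_A=\mathbf 1_AP^0\mathbf 1_A$ has norm at least $1-C\delta/T$. Thus $P_A^n$ has norm at least $1-Cn\delta/T$. By the Schur test, the $L^2$ norm of a symmetric non-negative kernel is at most the essential supremum of its total mass. It follows that
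$$\operatorname*{ess\,sup}_{\gamma}P^n_{\beta,\delta}(\gamma,A)\ge1-Cn\delta/T,$$
where the essential supremum is taken with respect to $\lambda$. Let $\nu$ be the normalized restriction of $\lambda$ to a set on which it is nearly attained. Since $\mu_\beta(A)\le1/2$, the theorem follows. $\square$

## Appendix D. Proof of Theorem 4

*The model.* Take $\epsilon=z=1$, $V=(-\frac34,\frac34)\times(-\frac1{10},\frac1{10})$ and $\bar x=(\frac58,0)$. The first coordinates of two compatible points differ by more than $3/4$, so a configuration has at most two points. Put
$$U(x)=\Delta_1+\eta e^{-|x-\bar x|^2},\qquad J=\Delta_1+\theta_1+\eta,$$
$$H(\emptyset)=0,\qquad H(\{x\})=-U(x),\qquad H(\{x,y\})=J-U(x)-U(y).$$
In a pair, $E_x=J-U(x)\in[\theta_1,\theta_1+\eta]$. Hence $\{\bar x\}$ is the unique global minimum, $H$ is regular, and $\theta\le b\le\theta_1+\eta$. Taking $\gamma^*=\emptyset$ in (4) gives $\Delta\le\Delta_1+\eta$.

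Let $G$ be the set of singletons $\{x\}$ with $|x-\bar x|<1/16$. Let $A$ be the set of singletons whose first coordinate lies in $[-1/8,1/8]$, and let $\nu$ be the uniform distribution on $A$. The point of a singleton in $A$ is at distance less than $1$ from every point of $V$. The chain can therefore leave $A$ only when this point dies, which has probability at most $\delta e^{-\beta\Delta_1}$ per step. This proves the first bound in (10).

*Escape from the minimum.* Put $r=\min(1,\delta e^{\beta\theta_1})$. Starting from a state in $G$, consider three successive events.

1. The point survives the next step and a second point is born. This has probability at least $\delta/C$, since every point of $V$ with first coordinate below $-1/2$ is free.

2. At the first later step with a death, both points die. The pair does not change before that step, and each of its points dies with probability at least $r/2$ per step. The conditional probability of this event is therefore at least $r/4$.

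3. The first non-empty birth after this double death is a singleton in $A$. This has conditional probability at least $1/C$, by (8).

Thus, with probability at least $\delta r/C$, the chain reaches $A$ without another visit to $G$. By the Markov property, for every initial state,
$$\mathbb E[\text{number of times in }G\text{ before reaching }A]\le\frac C{\delta r}.\tag{31}$$

*Proof of 1).* Suppose that the chain is in $G$ at time $n$, and let $j<n$ be the last time it was in $A$. At step $j+1$ its point dies, which has probability at most $\delta e^{-\beta\Delta_1}$. The chain then restarts from the distribution (8) with $\xi=\emptyset$, avoids $A$, and is in $G$ after $n-j-1$ further steps. Summing over $j$ and using (31), we get
$$\nu P^n_{\beta,\delta}(G)\le\delta e^{-\beta\Delta_1}\,\frac C{\delta r}.$$
This is the second bound in (10).

*Proof of 2).* If $\kappa+c\Delta_1>1$, then $\sum_n\delta_ne^{-\beta_n\Delta_1}<\infty$. With positive probability the initial point never dies, and then the chain never enters $G$.

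It remains to treat the case $\kappa+c\Delta_1\le1$, $\kappa<c(\Delta_1+\theta_1)$. For $n\le i\le2n$, the numbers $\delta_i$ and $e^{\beta_i}$ vary only by bounded factors. Keep the parameters constant after time $2n$, which does not affect the chain up to that time. The proof of (31) then applies from time $n$ on, with $\delta=n^{-\kappa}$ and $r=\min(1,n^{c\theta_1-\kappa})$.

The expected number of exits from $A$ during $[n,2n]$ is at most $Cn^{1-\kappa-c\Delta_1}$. Apply (31) at time $n$ and after each exit. The expected number of visits to $G$ during $[n,2n]$ is then at most
$$C\big(1+n^{1-\kappa-c\Delta_1}\big)\frac{n^\kappa}r\le Cn\max\big\{n^{-c\Delta_1},\ n^{\kappa-c(\Delta_1+\theta_1)}\big\}=o(n).$$
Hence the probability of $G$ cannot tend to $1$. $\square$

## References

[1] X. Descombes, R. Minlos, and E. Zhizhina, "Object extraction using a stochastic birth-and-death dynamics in continuum," INRIA research report; also *Journal of Mathematical Imaging and Vision*, vol. 33, pp. 347–359, 2009. Theorem and equation numbers refer to the report.

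[2] X. Descombes and E. Zhizhina, "Double annealing regimes in the multiple birth-and-death stochastic algorithms," *Markov Processes and Related Fields*, vol. 18, 2012; HAL hal-00735447.

[3] M.N.M. van Lieshout, "Stochastic annealing for nearest-neighbour point processes with application to object recognition," *Advances in Applied Probability*, vol. 26, pp. 281–300, 1994.

[4] R.S. Stoica, P. Gregori, and J. Mateu, "Simulated annealing and object point processes: tools for analysis of spatial patterns," *Stochastic Processes and their Applications*, vol. 115, pp. 1860–1882, 2005.

[5] B. Hajek, "Cooling schedules for optimal annealing," *Mathematics of Operations Research*, vol. 13, pp. 311–329, 1988.

[6] R. Holley and D. Stroock, "Simulated annealing via Sobolev inequalities," *Communications in Mathematical Physics*, vol. 115, pp. 553–569, 1988.

[7] P.A. Ferrari, A. Frigessi, and R.H. Schonmann, "Convergence of some partially parallel Gibbs samplers with annealing," *Annals of Applied Probability*, vol. 3, pp. 137–153, 1993.

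[8] P. Dai Pra, B. Scoppola, and E. Scoppola, "Sampling from a Gibbs measure with pair interaction by means of PCA," *Journal of Statistical Physics*, vol. 149, pp. 722–737, 2012.

[9] J.S. Liu, W.H. Wong, and A. Kong, "Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes," *Biometrika*, vol. 81, pp. 27–40, 1994.

[10] A.Yu. Mitrophanov, "Sensitivity and convergence of uniformly ergodic Markov chains," *Journal of Applied Probability*, vol. 42, pp. 1003–1014, 2005.
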